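# A SHORT PROOF OF LINEAR CONVERGENCE FOR HYBRID CONSENSUS ADMM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hybrid consensus ADMM (H-CADMM) solves consensus problems over networks with several local fusion centers. Ma, Nikolakopoulos and Giannakis stated that it converges linearly on connected networks when the costs are smooth and strongly convex and the initial multipliers sum to zero at each fusion center. We give a short proof under the same assumptions. Up to a sign change, each iteration multiplies the error by a symmetric matrix, and this matrix lies between two fixed matrices of norm less than one. The resulting one-step contraction factor is the best possible for the class of costs, and one eigenvalue equation bounds it in closed form. The original statement gives only an upper bound on its rate constant. We show that this bound is not always attained, and that it becomes a valid rate once the minimum degree is replaced by the spectral gap.

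**Index Terms**— Distributed Optimization, ADMM, Consensus, Linear Convergence, Hypergraphs

## 1. INTRODUCTION

Many learning tasks require networked agents to minimize a sum of private costs, and the Alternating Direction Method of Multipliers (ADMM) is a standard solver for them [2]. H-CADMM [1] covers both its centralized and its decentralized form by treating every fusion center as a hyperedge. The main theorem of [1] asserts that the primal-dual error contracts at every iteration. That paper prints no proof and builds on the analysis of Shi *et al.* [4].

The argument of [4], which extends [3], first derives a descent inequality from strong convexity and a three-point identity. It then estimates the primal and dual errors separately, splits the dual estimate using a free parameter $\mu$, and balances the resulting terms. Related energy arguments appear in [5, 6]. A second line of work passes through Douglas–Rachford splitting. It gives tight rates under a full-row-rank condition that decentralized problems generally violate [7], and it is applied to weighted H-CADMM in [8].

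### 1.1. Motivation & Contributions

We ask whether the contraction can be read directly from the updates. It can: Theorem 1 follows from one identity and a comparison of symmetric matrices. It needs no descent inequality, no separate dual estimate and no auxiliary parameter. Theorem 2 adds a closed-form rate. Section 5 shows that the factor in Theorem 1 cannot be improved, and gives a six-node example in which the bound printed in [1] is not attained.

The closest work to our argument is that of Iutzeler *et al.* [9]. For quadratic costs, they write the iteration as a reflection followed by the symmetric matrix used below, and observe that its norm is at most one [9, eq. (18) and Lemma 6]. They then obtain asymptotic rates for more general costs by spectral and perturbation analysis. Their factorization is our starting point. Replacing a nonlinear map by a matrix of slopes is also a standard device; see [10] for a related treatment of ADMM. What we add is that the symmetric factor is monotone in the slopes. This yields a global, sharp, one-step bound without perturbation analysis.

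**Notation.** Bold letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the positive semidefinite order. We write $\|\mathbf u\|_{\mathbf G}^2=\mathbf u^\top\mathbf G\mathbf u$. The norm of a matrix $\mathbf W$ restricted to an invariant subspace $\mathcal U$ is $\|\mathbf W\|_{\mathcal U}$.

## 2. PRELIMINARIES

The network is a hypergraph with $N\ge2$ nodes and $M$ nonempty hyperedges. Node $i$ holds a cost $f_i:\mathbb R\to\mathbb R$, and $f(\mathbf x)=\sum_i f_i(x_i)$. As in [1], local variables are scalar; Remark 1 treats vectors. The assumptions are those of [1].

**Assumption 1** The hypergraph is connected.

**Assumption 2** Each $f_i$ has an $L$-Lipschitz derivative.

**Assumption 3** Each $f_i$ is $\sigma$-strongly convex, with $\sigma>0$.

By Assumptions 2 and 3, every difference quotient of $f_i'$ lies in $[\sigma,L]$. Hence for any $\mathbf x,\mathbf x'$ there is a diagonal matrix $\mathbf H$ with

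$$\nabla f(\mathbf x)-\nabla f(\mathbf x')=\mathbf H(\mathbf x-\mathbf x'),\qquad \sigma\mathbf I\preceq\mathbf H\preceq L\mathbf I. \tag{1}$$

## 3. HYBRID CONSENSUS ADMM

### 3.1. Problem formulation

Impose $x_i=z_j$ whenever node $i$ belongs to hyperedge $j$. Stacking these $T$ constraints gives

$$\min_{\mathbf x,\mathbf z}\ f(\mathbf x)\quad\text{subject to}\quad \mathbf{Ax}=\mathbf{Bz},$$

where each row of $\mathbf A$ and of $\mathbf B$ is a coordinate vector. The diagonal matrices $\mathbf D=\mathbf A^\top\mathbf A$ and $\mathbf E=\mathbf B^\top\mathbf B$ hold the node degrees $d_i$ and the hyperedge sizes, and $\mathbf C=\mathbf A^\top\mathbf B$ is the incidence matrix.

We use the complementary orthogonal projections $\mathbf P=\mathbf B\mathbf E^{-1}\mathbf B^\top$ and $\mathbf Q=\mathbf I-\mathbf P$, and the subspace

$$\mathcal U=\operatorname{range}\mathbf A+\operatorname{range}\mathbf B,\qquad \mathcal U^\perp=\ker\mathbf A^\top\cap\ker\mathbf B^\top .$$

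The problem has a unique solution $(\mathbf x^\star,\mathbf z^\star)$. Since the constraints are linear, there is a multiplier $\boldsymbol\lambda^\star$ with

$$\nabla f(\mathbf x^\star)+\mathbf A^\top\boldsymbol\lambda^\star=\mathbf 0,\qquad \mathbf B^\top\boldsymbol\lambda^\star=\mathbf 0,\qquad \mathbf{Ax}^\star=\mathbf{Bz}^\star. \tag{2}$$

It is determined up to an element of $\mathcal U^\perp$.

### 3.2. Algorithm

Fix $c>0$, any $\mathbf z^0$ and, as in [1], any $\boldsymbol\lambda^0$ with $\mathbf B^\top\boldsymbol\lambda^0=\mathbf 0$. H-CADMM iterates

$$\nabla f(\mathbf x^{k+1})+c\mathbf D\mathbf x^{k+1}=\mathbf A^\top(c\mathbf{Bz}^k-\boldsymbol\lambda^k), \tag{3}$$

$$\mathbf z^{k+1}=\mathbf E^{-1}\mathbf C^\top\mathbf x^{k+1}, \tag{4}$$

$$\boldsymbol\lambda^{k+1}=\boldsymbol\lambda^k+c(\mathbf{Ax}^{k+1}-\mathbf{Bz}^{k+1}). \tag{5}$$

With $\boldsymbol\alpha^k=\mathbf A^\top\boldsymbol\lambda^k$, these are updates (13)–(15) of [1].

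The increment in (5) equals $c\mathbf{QAx}^{k+1}$, which lies in $\mathcal U\cap\ker\mathbf B^\top$. The only multiplier that can be the limit of $\boldsymbol\lambda^k$ is therefore the one with $\boldsymbol\lambda^0-\boldsymbol\lambda^\star\in\mathcal U$. We fix this choice, so that

$$\boldsymbol\lambda^k-\boldsymbol\lambda^\star\in\mathcal U\cap\ker\mathbf B^\top\qquad(k\ge0). \tag{6}$$

## 4. LINEAR CONVERGENCE RATE

Following [1], let $\mathbf u=(\mathbf z,\boldsymbol\lambda)$ and $\mathbf G=\operatorname{diag}(c\mathbf E,\,c^{-1}\mathbf I_T)$. For symmetric $\mathbf H\succ\mathbf 0$ define

$$\mathbf J_{\mathbf H}=c\mathbf A(\mathbf H+c\mathbf D)^{-1}\mathbf A^\top,\qquad \mathbf W_{\mathbf H}=\mathbf J_{\mathbf H}-\mathbf Q=\mathbf J_{\mathbf H}+\mathbf P-\mathbf I .$$

The matrix $\mathbf W_{\mathbf H}$ is symmetric and maps $\mathcal U$ into itself. Set

$$\rho=\max\{\|\mathbf W_{\sigma\mathbf I}\|_{\mathcal U},\ \|\mathbf W_{L\mathbf I}\|_{\mathcal U}\},$$

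which depends only on the hypergraph and on $\sigma,L,c$.

### 4.1. Contraction

**Theorem 1.** *Under Assumptions 1–3, $\rho<1$. If $\mathbf B^\top\boldsymbol\lambda^0=\mathbf 0$ and $\boldsymbol\lambda^\star$ is chosen as in (6), the iterates (3)–(5) satisfy, for all $k\ge0$,*

$$\|\mathbf u^{k+1}-\mathbf u^\star\|_{\mathbf G}^2\le\rho^2\,\|\mathbf u^k-\mathbf u^\star\|_{\mathbf G}^2, \tag{7}$$

$$\|\mathbf x^{k+1}-\mathbf x^\star\|^2\le\frac1{4\sigma}\|\mathbf u^k-\mathbf u^\star\|_{\mathbf G}^2. \tag{8}$$

*Thus $\mathbf u^k$ converges Q-linearly and $\mathbf x^k$ converges R-linearly.*

*Proof.* **The identity.** Put

$$\mathbf s^k=c\mathbf B(\mathbf z^k-\mathbf z^\star)+(\boldsymbol\lambda^k-\boldsymbol\lambda^\star),\qquad \mathbf w^k=c\mathbf B(\mathbf z^k-\mathbf z^\star)-(\boldsymbol\lambda^k-\boldsymbol\lambda^\star).$$

By (6), the two summands are orthogonal and lie in $\mathcal U$, so

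$$\|\mathbf s^k\|^2=\|\mathbf w^k\|^2=c\|\mathbf u^k-\mathbf u^\star\|_{\mathbf G}^2 .$$

Let $\mathbf e=\mathbf x^{k+1}-\mathbf x^\star$, and take $\mathbf H$ from (1) for the pair $\mathbf x^{k+1},\mathbf x^\star$. Equations (2) and (3) give $(\mathbf H+c\mathbf D)\mathbf e=\mathbf A^\top\mathbf w^k$. Then (5) gives

$$\mathbf s^{k+1}=c\mathbf{Ae}+(\boldsymbol\lambda^k-\boldsymbol\lambda^\star)=\mathbf J_{\mathbf H}\mathbf w^k-\mathbf Q\mathbf w^k=\mathbf W_{\mathbf H}\mathbf w^k. \tag{9}$$

**The comparison.** Inversion reverses the order of positive definite matrices, so

$$\mathbf W_{L\mathbf I}\preceq\mathbf W_{\mathbf H}\preceq\mathbf W_{\sigma\mathbf I}.$$

Hence $\|\mathbf W_{\mathbf H}\|_{\mathcal U}\le\rho$, and (9) yields (7).

To see that $\rho<1$, let $h\in\{\sigma,L\}$. The nonzero eigenvalues of $\mathbf J_{h\mathbf I}$ are $cd_i/(h+cd_i)<1$, so $\mathbf W_{h\mathbf I}\preceq\mathbf J_{h\mathbf I}\prec\mathbf I$. Moreover, $\mathbf W_{h\mathbf I}+\mathbf I=\mathbf J_{h\mathbf I}+\mathbf P$ is positive semidefinite with kernel $\ker\mathbf A^\top\cap\ker\mathbf B^\top=\mathcal U^\perp$. So all eigenvalues of $\mathbf W_{h\mathbf I}$ on $\mathcal U$ lie in $(-1,1)$.

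Finally, (8) follows from

$$\sigma\|\mathbf e\|^2\le\mathbf e^\top\mathbf H\mathbf e=(\mathbf{Ae})^\top\mathbf w^k-c\|\mathbf{Ae}\|^2\le\frac{\|\mathbf w^k\|^2}{4c}.\qquad\blacksquare$$

### 4.2. A closed-form rate

Split $\mathbf D=\mathbf S+\boldsymbol\Delta$ into the positive semidefinite matrices

$$\mathbf S=\mathbf A^\top\mathbf{PA}=\mathbf{CE}^{-1}\mathbf C^\top,\qquad \boldsymbol\Delta=\mathbf A^\top\mathbf{QA}.$$

Let $\Lambda=\lambda_{\max}(\mathbf S)\le d_{\max}$. Let $\gamma$ be the smallest positive eigenvalue of the hypergraph Laplacian $\boldsymbol\Delta$, that is, its spectral gap.

**Theorem 2.** *Under Assumptions 1–3, $\rho^2\le1/(1+\delta_0)$, where*

$$\delta_0=\min\left\{\frac{2\sigma}{c\Lambda},\ \frac{\gamma}{\Lambda+L/(2c)}\right\}.$$

*Proof.* Let $h\in\{\sigma,L\}$ and $\mathbf W_{h\mathbf I}\mathbf v=\theta\mathbf v$, with $\mathbf 0\ne\mathbf v\in\mathcal U$ and $0<|\theta|<1$. We must show that $\delta:=\theta^{-2}-1\ge\delta_0$.

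Put $\mathbf y=c(h\mathbf I+c\mathbf D)^{-1}\mathbf A^\top\mathbf v$. Then $\mathbf{Ay}=\theta\mathbf v+\mathbf{Qv}$, that is,

$$\mathbf{PAy}=\theta\,\mathbf{Pv},\qquad\mathbf{QAy}=(1+\theta)\,\mathbf{Qv}. \tag{10}$$

In particular $\mathbf y\neq\mathbf 0$, and

$$\Big(\frac hc\mathbf I+\mathbf S+\boldsymbol\Delta\Big)\mathbf y=\mathbf A^\top\mathbf v=\frac{\mathbf{Sy}}\theta+\frac{\boldsymbol\Delta\mathbf y}{1+\theta}.$$

Rearranging gives

$$\boldsymbol\Delta\mathbf y=\mathbf{Ry},\qquad \mathbf R:=\delta\,\mathbf S-\Big(1+\frac1\theta\Big)\frac hc\,\mathbf I .$$

If $\theta>0$, then $0\le\mathbf y^\top\boldsymbol\Delta\mathbf y=\mathbf y^\top\mathbf{Ry}\le(\delta\Lambda-2\sigma/c)\|\mathbf y\|^2$, so $\delta\ge2\sigma/(c\Lambda)$.

If $\theta<0$, then $0<-(1+1/\theta)=\delta/(1+|\theta|^{-1})\le\delta/2$. Hence $\mathbf R\succ\mathbf 0$ and $\|\mathbf R\|\le\delta(\Lambda+L/(2c))$. Also

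$$\gamma\,\mathbf y^\top\mathbf{Ry}=\gamma\,\mathbf y^\top\boldsymbol\Delta\mathbf y\le\|\boldsymbol\Delta\mathbf y\|^2=\|\mathbf{Ry}\|^2\le\|\mathbf R\|\,\mathbf y^\top\mathbf{Ry}.$$

Therefore $\gamma\le\|\mathbf R\|\le\delta(\Lambda+L/(2c))$. $\blacksquare$

### 4.3. Connections to earlier bounds

For $\mu>1$ and $g>0$ define

$$\delta_\mu(g)=\min\left\{\frac{\mu-1}{\mu}\,\frac{g}{d_{\max}},\ \frac{2\sigma}{c\Lambda+\mu L^2/(cg)}\right\}.$$

Theorem 1 of [1] asserts that

$$\|\mathbf u^{k+1}-\mathbf u^\star\|_{\mathbf G}^2\le\frac1{1+\delta}\|\mathbf u^k-\mathbf u^\star\|_{\mathbf G}^2 \tag{11}$$

for a constant $\delta\le\delta_\mu(d_{\min})$. It also asserts (8) with $1/m$ in place of $1/(4\sigma)$. The symbol $m$ is not defined there; in [4] it is the strong convexity constant, so (8) is stronger by a factor of four.

**Corollary 1.** *In the setting of Theorem 1, for every $\mu>1$, inequality (11) holds*

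*(i) with $\delta=\min\{\delta_0,\delta_\mu(d_{\min})\}>0$, which proves the theorem of [1] as worded;*

*(ii) with $\delta=\delta_\mu(\gamma)$.*

*Proof.* Part (i) is immediate. For (ii), $\delta=\delta_\mu(\gamma)$ satisfies

$$\delta\le\frac{2\sigma}{c\Lambda},\qquad \delta\Lambda\le\Big(1-\frac1\mu\Big)\gamma,\qquad \frac{\delta L}{2c}\le\frac{\sigma\gamma}{\mu L}\le\frac\gamma\mu .$$

Adding the last two inequalities shows that $\delta\le\delta_0$. $\blacksquare$

In the centralized case $\gamma=d_{\min}=1$, so (ii) gives the printed constant itself. The proof of (ii) also works with $\Lambda$ in place of $d_{\max}$. On ordinary graphs this recovers the constant of [4, Theorem 1], whose penalty parameter is $c/2$.

The later paper [6, eq. (35)] uses the spectral gap too, and its rate constant has reciprocal $\frac{c\Lambda}{2\sigma}+\frac{L}{c\gamma}+\frac{c\Lambda^2}{\sigma\gamma}$. This is at least $1/\delta_0$, because $\frac L{2c}+\frac{c\Lambda^2}\sigma\ge\Lambda$ by the arithmetic-geometric mean inequality.

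**Remark 1 (vector variables).** For local variables in $\mathbb R^l$, replace $\mathbf A,\mathbf B$ by their Kronecker products with $\mathbf I_l$. The proofs need only a symmetric $\mathbf H$ in (1), which exists for the following reason. Write $\mathbf e=\mathbf x-\mathbf x'$ and $\mathbf g=\nabla f(\mathbf x)-\nabla f(\mathbf x')$. Every $\sigma$-strongly convex $f$ with $L$-Lipschitz gradient satisfies [11, Theorem 2.1.12]

$$(L+\sigma)\,\mathbf g^\top\mathbf e\ge\sigma L\|\mathbf e\|^2+\|\mathbf g\|^2 .$$

Equivalently, $\|\mathbf g-\frac{L+\sigma}2\mathbf e\|\le\frac{L-\sigma}2\|\mathbf e\|$. Thus $\mathbf g-\frac{L+\sigma}2\mathbf e=\tau\mathbf{Ue}$, where $0\le\tau\le\frac{L-\sigma}2$ and $\mathbf U$ is a Householder reflection or the identity. Take $\mathbf H=\frac{L+\sigma}2\mathbf I+\tau\mathbf U$.

## 5. SHARPNESS

One might read [1] as claiming (11) with $\delta$ *equal* to $\delta_\mu(d_{\min})$. That reading is false in general, so Corollary 1(i) cannot be strengthened to it.

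**Example 1.** Take the cycle on six nodes, with its edges as hyperedges, and let $c=\sigma=L=1$ and $\mu=2$. Then $\mathbf D=2\mathbf I$, $\Lambda=2$ and $\delta_\mu(d_{\min})=1/2$, so the claimed factor would be $2/3$.

The vector $\mathbf p=(1,1,0,-1,-1,0)^\top$ satisfies $\mathbf{Sp}=\frac32\mathbf p$, $\boldsymbol\Delta\mathbf p=\frac12\mathbf p$ and $\|\mathbf p\|^2=4$. For $f(\mathbf x)=\frac12\|\mathbf x+3\mathbf p\|^2$, conditions (2) hold with $\mathbf x^\star=\mathbf 0$, $\mathbf z^\star=\mathbf 0$ and $\boldsymbol\lambda^\star=-6\mathbf{QAp}$.

Start from $\mathbf x^0=2\mathbf p$, $\mathbf z^0=\mathbf E^{-1}\mathbf C^\top\mathbf x^0$ and $\boldsymbol\lambda^0=\mathbf 0$. Then (3) reads $3\mathbf x^1+3\mathbf p=3\mathbf p$, so $\mathbf x^1$, $\mathbf z^1$ and $\boldsymbol\lambda^1$ all vanish. Consequently,

$$\frac{\|\mathbf u^1-\mathbf u^\star\|_{\mathbf G}^2}{\|\mathbf u^0-\mathbf u^\star\|_{\mathbf G}^2}=\frac{36\,\mathbf p^\top\boldsymbol\Delta\mathbf p}{4\,\mathbf p^\top\mathbf{Sp}+36\,\mathbf p^\top\boldsymbol\Delta\mathbf p}=\frac{72}{96}>\frac23 .$$

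Any other optimal multiplier adds the same positive amount to the numerator and the denominator, which increases the ratio.

Theorem 1 nevertheless contains every valid form of the claim.

**Proposition 1.** *For every connected hypergraph, $0<\sigma\le L$ and $c>0$, there are costs satisfying Assumptions 2 and 3, and a nonoptimal start with $\boldsymbol\lambda^0=\mathbf 0$ and $\mathbf z^0=\mathbf E^{-1}\mathbf C^\top\mathbf x^0$, for which (7) is an equality at $k=0$.*

*Proof.* The all-one vector $\mathbf 1$ lies in $\mathcal U$, with $\mathbf{Q1}=\mathbf 0$ and $\mathbf A^\top\mathbf 1\ne\mathbf 0$, so $\rho>0$. Choose $h,\mathbf v,\theta,\mathbf y$ as in the proof of Theorem 2, with $|\theta|=\rho$.

Let $f(\mathbf x)=\frac h2\|\mathbf x\|^2-\mathbf v^\top\mathbf{QAx}$, so that $\mathbf x^\star=\mathbf 0$, $\mathbf z^\star=\mathbf 0$ and $\boldsymbol\lambda^\star=\mathbf{Qv}$. Taking $\mathbf x^0=\mathbf y/(c\theta)$ gives $c\mathbf{Bz}^0=\mathbf{Pv}$ by (10). Thus $\mathbf w^0=\mathbf v$, and (9) gives $\mathbf s^1=\theta\mathbf v$. $\blacksquare$

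So, for a given hypergraph and given $\sigma,L,c$, inequality (11) holds for all admissible costs and starts exactly when $\delta\le\rho^{-2}-1$. In particular, whenever the printed constant is valid over this class, Theorem 1 implies it.

## 6. CONCLUSION

For smooth strongly convex costs, an H-CADMM step acts on the error as a sign change followed by a symmetric matrix that is monotone in the slopes of the gradients. Comparing this matrix with its two extreme cases proves linear convergence with the best one-step factor for the class. The closed-form bound on this factor involves the spectral gap of the hypergraph, which cannot in general be replaced by the minimum degree.

## 7. REFERENCES

[1] M. Ma, A. N. Nikolakopoulos, and G. B. Giannakis, "Fast decentralized learning via hybrid consensus ADMM," in *Proc. ICASSP*, 2018.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Foundations and Trends in Machine Learning*, vol. 3, no. 1, pp. 1–122, 2011.

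[3] W. Deng and W. Yin, "On the global and linear convergence of the generalized alternating direction method of multipliers," *Journal of Scientific Computing*, vol. 66, no. 3, pp. 889–916, 2016.

[4] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Transactions on Signal Processing*, vol. 62, no. 7, pp. 1750–1761, 2014. Conference version in *Proc. ICASSP*, 2013.

[5] A. Makhdoumi and A. Ozdaglar, "Convergence rate of distributed ADMM over networks," arXiv:1601.00194, 2016.

[6] M. Ma, A. N. Nikolakopoulos, and G. B. Giannakis, "Fast decentralized optimization over networks," arXiv:1804.02425, 2018.

[7] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas-Rachford splitting and ADMM," arXiv:1410.8479, 2014.

[8] M. Ma, B. Li, and G. B. Giannakis, "Tight linear convergence rate of ADMM for decentralized optimization," arXiv:1905.10456, 2019.

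[9] F. Iutzeler, P. Bianchi, Ph. Ciblat, and W. Hachem, "Explicit convergence rate of a distributed alternating direction method of multipliers," arXiv:1312.1085, 2013.

[10] T. Erseghe, "New results on the local linear convergence of ADMM: a joint approach," arXiv:1907.03823, 2019.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, 2004.
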